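# Removing the Residual from Neural Operator Predictor Feedback for Nonlinear Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned predictors make delay compensation fast, but a uniform prediction error leaves a residual in the stability estimate. We show that the residual can be removed without retraining the predictor and without evaluating the dynamics online. We give two designs for a known constant delay and exact state measurements. Each applies to any black-box predictor whose uniform error on a suitable bounded set is small enough. The first clips the prediction using a growing record of past measurements. For every locally Lipschitz, forward complete plant with a continuous globally stabilizing feedback, it keeps the semiglobal practical estimate and makes the state converge to zero, with no input-to-state stability assumption. The second rescales the query and keeps no record. It gives semiglobal exponential stability if, in addition, the feedback is locally Lipschitz, the delay-free loop is locally exponentially stable, and the plant is directionally differentiable at the origin. This stability is global for globally Lipschitz, globally exponentially stable loops whose plant is asymptotically homogeneous at infinity. A family of counterexamples limits what any deterministic controller can obtain from a uniform error bound.

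## 1. Introduction

Commands sent through a network, a slow computation or a transport process take effect late. Predictor feedback (Artstein, 1982; Krstic, 2010) compensates for this by applying a delay-free law to the state that the plant will have when the command arrives. For a nonlinear plant, finding that state means solving a differential equation at every instant.

Bhan et al. (2025a) proposed learning the solution map with a neural operator (NeuralOP). Their main theorem covers any black box with a small uniform error. Under strong forward completeness and input-to-state stability (ISS), it gives semiglobal *practical* stability. The extensions to unknown delays (Bhan et al., 2025b), distinct input delays (Bajraktari et al., 2025) and sampled measurements (Bhan et al., 2026) also leave a residual. Convergence to the equilibrium is known when the error is small *relative to the state* (Karafyllis, 2011), which numerical schemes achieve by evaluating the dynamics online (Karafyllis and Krstic, 2014). To our knowledge, convergence has not been obtained for these systems from a uniform error bound.

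In this work, we obtain it by changing how the black box is used. Our first design relies on the plant revealing the correct prediction one delay later. We store these answers and *clip* the black box to the values consistent with them. For locally Lipschitz, forward complete plants with a continuous global stabilizer, this gives the semiglobal practical estimate together with convergence to zero (Theorem 3). Clipping uses the envelopes of Lipschitz interpolation (Milanese and Novara, 2004), whose online use in discrete-time control is studied by Calliess (2017) and Zuliani et al. (2023). Correction by delayed measurements appears, for linear plants, in Léchappé et al. (2015). The obstacle here is that bounded sets of input histories are not compact. We overcome it with a transport distance in which the predictor is Lipschitz and every ball has the same covering numbers at its own scale.

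Our second design *rescales* a small state before querying the black box. If the delay-free loop is also locally Lipschitz and locally exponentially stable, and the plant is directionally differentiable at the origin, this gives semiglobal exponential stability. Under global versions of these conditions, one network trained on a bounded set gives global exponential stability (Theorem 4). The rescaling follows zooming in quantized control (Brockett and Liberzon, 2000) and Polyakov's (2023) extrapolation of networks trained on homogeneous functions, although our predictor need not be homogeneous. For delay-free problems, Nakamura-Zimmerer et al. (2022) and Li and You (2026) improve the behavior near the equilibrium through the architecture or the training target. Here the black box is taken as given.

Finally, we construct a family of plants that explains several of these restrictions (Theorem 5). The argument is adversarial, in the tradition of Xie and Guo (2000).

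**Notations.** We write $|\cdot|$ for the Euclidean norm and $\Pi_r$ for the projection onto the closed Euclidean ball of radius $r$. For $z=(X,U)\in\mathcal Z:=\mathbb R^n\times L^\infty([-D,0];\mathbb R^m)$, let
$$\|z\|=\max\{|X|,\|U\|_{L^\infty}\},\qquad \|z\|_1=|X|+\|U\|_{L^1},\qquad \mathcal B_R=\{z:\|z\|\le R\}.$$
The state at time $t$ is $z(t)=(X(t),U(t+\cdot))\in\mathcal Z$. We set $I_j=[jD,(j+1)D)$.

## 2. Technical Background and Preliminaries

We study the plant
$$\dot X(t)=f(X(t),U(t-D))\tag{1}$$
with a known delay $D>0$. Two assumptions hold throughout.

**Assumption 1.** The map $f$ is locally Lipschitz, $f(0,0)=0$, and $\dot x=f(x,u)$ is forward complete for measurable, locally bounded inputs.

**Assumption 2.** The law $\kappa$ is continuous, $\kappa(0)=0$, and the origin of $\dot x=f(x,\kappa(x))$ is globally asymptotically stable.

### 2.1. Approximate predictor feedback

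**Definition 1 (Predictor and black box).** For $z=(X,U)\in\mathcal Z$, let $p$ solve
$$\dot p(\theta)=f(p(\theta),U(\theta)),\qquad p(-D)=X,\tag{2}$$
and put $\mathcal P(z)=p(0)$. A *black box* is any map $\hat{\mathcal P}:\mathcal Z\to\mathbb R^n$. It is *$(R,\epsilon)$-accurate* if $|\hat{\mathcal P}-\mathcal P|\le\epsilon$ on $\mathcal B_R$.

Along any trajectory, $P(t):=\mathcal P(z(t))$ equals $X(t+D)$. Up to an equivalent norm, the result that we improve reads as follows.

**Theorem 1** (Bhan et al., 2025a, Theorem 8). *Suppose also that the plant is strongly forward complete and that $\dot x=f(x,\kappa(x)+w)$ is ISS. For a training domain of size $R$, there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, if the uniform error is $\epsilon<\gamma^{-1}(R)$ and $\beta(\|z(0)\|,0)+\gamma(\epsilon)\le R$, the law $U(t)=\kappa(\hat{\mathcal P}(z(t)))$ gives*
$$\|z(t)\|\le\beta(\|z(0)\|,t)+\gamma(\epsilon),\qquad t\ge0.\tag{3}$$

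For this law the residual is unavoidable. With $f(x,u)=u$, $\kappa(x)=-x$ and $\hat{\mathcal P}=\mathcal P+\epsilon$, every solution has $X(t)\to-\epsilon$. A convergence theorem for arbitrary black boxes must therefore modify the law.

### 2.2. Neural operators

We use an averaging neural operator (Lanthaler et al., 2024) with one hidden layer:
$$\hat{\mathcal P}(X,U)=Q\,\sigma\Big(\frac1D\int_{-D}^0\mathsf N(X,U(\theta),\theta)\,d\theta\Big).\tag{4}$$
Here $\sigma$ is a smooth nonpolynomial activation applied componentwise, $\mathsf N$ is a finite network with that activation, and $Q$ is a matrix. The usual universality theorem gives accuracy on compact sets of functions. A bound such as (3) only places the state in a ball, which is not compact, so we first establish accuracy on balls.

## 3. Stability under Corrected NeuralOP Predictor Feedback

Section 3.1 establishes a weak continuity property of $\mathcal P$ and the existence of accurate NeuralOPs. Section 3.2 bounds the error of the clipped predictor. Sections 3.3 and 3.4 contain the two main results. Proofs are in Appendix B.

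### 3.1. Approximation of the predictor on bounded sets

Fix $R>0$. The solutions of (2) with $z\in\mathcal B_R$ stay in a ball, by (F1) of Appendix A. Choose $C_f>0$ so that
$$|f(x,u)-f(x',u')|\le C_f(|x-x'|+|u-u'|)$$
for states in that ball and $|u|,|u'|\le R$. Put $E=e^{C_fD}$ and $L=(1+2C_f)^2E^2$. For $z\in\mathcal B_R$, Gronwall's inequality gives
$$|p(\theta)|+\|z\|\le2E\|z\|,\qquad |f(p(\theta),u)|\le2C_fE\|z\|\quad\text{if }|u|\le\|z\|.\tag{5}$$

For $a\ge0$, define
$$d_a(z,z')=|X-X'|+\inf_\zeta\int\big(|U(\theta)-U'(\theta')|+a|\theta-\theta'|\big)\,d\zeta(\theta,\theta'),\tag{6}$$
where $\zeta$ ranges over the measures on $[-D,0]^2$ whose two marginals are Lebesgue measure. Thus one may rearrange an input in time, at a price set by $a$. This is a metric form of the topology of relaxed controls (Warga, 1972).

**Lemma 1.** *The set $\mathcal B_R$ is totally bounded in the metric $d_1$, and*
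$$|\mathcal P(z)-\mathcal P(z')|\le L\,d_{\|z'\|}(z,z'),\qquad z,z'\in\mathcal B_R.\tag{7}$$
*In particular, $|\mathcal P(z)|\le L\|z\|_1$ on $\mathcal B_R$.*

Combining Lemma 1 with the standard argument for networks on probability measures (see Pevný and Kovařík, 2019) gives the required approximation.

**Theorem 2.** *For all $R,\epsilon>0$, there is an $(R,\epsilon)$-accurate NeuralOP of the form (4). It is Lipschitz on $\mathcal B_R$ in the norm $\|\cdot\|_1$.*

### 3.2. Prediction error under the clipped predictor

Both designs apply $\kappa$ to a corrected prediction $\tilde P(t)$. With $\Delta=\tilde P-P$, the input $U=\kappa(\tilde P)$ gives
$$\dot P=f(P,\kappa(P+\Delta)).\tag{8}$$
The prediction error thus acts as a measurement error in a delay-free loop, as in Findeisen et al. (2011). By a *solution* we mean a trajectory of (1) on which $\tilde P$ is measurable and the control law holds for all $t\ge0$.

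At time $t$, the first controller holds the finite record
$$\mathcal D(t)=\{0\}\cup\{z(\sqrt k):k\in\mathbb N,\ \sqrt k\le t-D\}.$$
It knows $\mathcal P$ on this record, since $\mathcal P(0)=0$ and $\mathcal P(z(\sqrt k))=X(\sqrt k+D)$ has been measured. For each coordinate $i$, it forms
$$\underline P_i(t)=\max_{z'\in\mathcal D(t)}\big[\mathcal P_i(z')-L\,d_{\|z'\|}(z(t),z')\big],\qquad \overline P_i(t)=\min_{z'\in\mathcal D(t)}\big[\mathcal P_i(z')+L\,d_{\|z'\|}(z(t),z')\big].$$
The *clipped law* is
$$\tilde P_i(t)=\min\big\{\overline P_i(t),\max\{\underline P_i(t),\hat{\mathcal P}_i(z(t))\}\big\},\qquad U(t)=\Pi_R\,\kappa(\tilde P(t)).\tag{9}$$
The projection keeps the queries admissible, and we prove that it is never active.

Suppose that the black box is $(R,\epsilon)$-accurate and that $z$ has stayed in $\mathcal B_R$ up to time $t$. By (7), $P_i(t)$ lies between the two envelopes, so clipping cannot increase the error. Hence
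$$|\Delta(t)|\le\epsilon,\qquad |\Delta(t)|\le2\sqrt n\,L\min_{z'\in\mathcal D(t)}d_{\|z'\|}(z(t),z'),\qquad |\tilde P(t)|\le\sqrt n\,L\|z(t)\|_1,\tag{10}$$
where the last bound uses the record $z'=0$. The next lemma bounds how long the relative error can be large at any one scale.

**Lemma 2.** *For each $\eta>0$ there is $N_0(\eta)<\infty$ with the following property. For every black box, every solution of (1), (9) that stays in $\mathcal B_R$, and every $a>0$, the set*
$$\Big\{t\ge0:\ |\Delta(t)|>\eta a,\ \ \sup_{t\le\tau\le t+1}\|z(\tau)\|\le a\Big\}$$
*is covered by $N_0(\eta)$ intervals of unit length.*

### 3.3. Convergence under the clipped predictor

We can now state the first main result.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $\Omega>0$. There are $R,\epsilon^*>0$, $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$ and $N:(0,\infty)\to\mathbb N$ such that the following holds. For every $(R,\epsilon)$-accurate black box with $\epsilon\le\epsilon^*$, and every solution of (1), (9) with $\|z(0)\|\le\Omega$:*

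*(i) The state stays in $\mathcal B_R$ and satisfies (3).*

*(ii) For each $\delta>0$, the set $\{t\ge0:\|z(t)\|>\delta\}$ is covered by $N(\delta)$ unit intervals. In particular,*
$$\lim_{t\to\infty}\|z(t)\|=0.$$

*(iii) If $\kappa$ is locally Lipschitz and the delay-free loop is locally exponentially stable, one can take $N(\delta)=O(\log(1/\delta))$ as $\delta\to0$.*

Part (i) recovers the estimate of Theorem 1 without ISS. Part (ii) removes the residual in the limit, at a fixed $\epsilon>0$. It also bounds the total time spent outside any ball, uniformly over black boxes and initial states in $\mathcal B_\Omega$. The order in (iii) is that of exponential decay, and the plant $\dot x=-x$ shows that it cannot be lowered.

Theorem 3 does not assert Lyapunov stability, since a small state may make a late excursion within the bound (3). The law also needs a growing record, and each distance (6) is a transport problem. The next design avoids these drawbacks for regular loops.

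### 3.4. Exponential stability under the rescaled predictor

**Assumption 3.** The law $\kappa$ is locally Lipschitz. There are $M_0,\lambda_0>0$ such that delay-free closed-loop solutions starting near the origin satisfy $|x(t)|\le M_0e^{-\lambda_0t}|x(0)|$. The limit $f_0(x,u)=\lim_{s\downarrow0}f(sx,su)/s$ exists for all $(x,u)$.

This holds whenever $f$ and $\kappa$ are $C^1$ and the closed-loop linearization is Hurwitz. For the global statement we also use the following.

**Assumption 4.** The maps $f$ and $\kappa$ are globally Lipschitz, and the exponential bound in Assumption 3 holds for all $x(0)$. The limit $f_\infty(x,u)=\lim_{s\to\infty}f(sx,su)/s$ exists for all $(x,u)$.

Let $0<\epsilon\le1$ and $1\le B\le\infty$. At time $jD$, compute
$$\nu_j=\|z(jD)\|,\qquad c_j=\min\{B,\max\{\sqrt\epsilon,\nu_j\}\},\qquad s_j=\nu_j/c_j.$$
The *rescaled law* is
$$\tilde P(t)=s_j\,\hat{\mathcal P}\big(z(t)/s_j\big),\qquad U(t)=\Pi_{s_jR}\,\kappa(\tilde P(t)),\qquad t\in I_j,\tag{11}$$
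with $\tilde P=0$ if $\nu_j=0$. Again the projection will never be active. Like the original law, (11) makes one query per instant. It does not use $f$, $f_0$ or $f_\infty$.

**Theorem 4.** *Let Assumptions 1–3 hold and let $0<\lambda<\lambda_0$.*

*(a) Take $B=\infty$. For each $\Omega>0$ there are $R,\epsilon^*,M>0$ such that, for every $\epsilon\in(0,\epsilon^*]$ and every $(R,\epsilon)$-accurate black box, all solutions of (1), (11) with $\|z(0)\|\le\Omega$ satisfy*
$$\|z(t)\|\le Me^{-\lambda t}\|z(0)\|,\qquad t\ge0.\tag{12}$$

*(b) If Assumption 4 also holds, there are finite $B,R,\epsilon^*,M>0$ for which the same conclusion holds for every $z(0)\in\mathcal Z$.*

The scale $\sqrt\epsilon$ is large compared with the error of the black box, yet small enough that $\mathcal P$ is nearly homogeneous there. Querying at this scale turns a small absolute error into a small relative one.

Theorems 3 and 4 concern every solution and impose no regularity on the black box. Existence follows from a condition that the networks of Theorem 2 satisfy.

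**Proposition 1.** *In Theorem 3 or 4, suppose that $\kappa$ is locally Lipschitz and that $\hat{\mathcal P}$ is $\|\cdot\|_1$-Lipschitz on $\mathcal B_R$. Then each admissible initial state has a unique solution on $[0,\infty)$.*

## 4. Examples and Limits

Consider $f(x,u)=x^2u/(1+x^2)$ with $\kappa(x)=-\tanh x$. This loop is neither ISS nor exponentially stable, but parts (i) and (ii) of Theorem 3 apply.

The inverted pendulum $f(x,u)=(x_2,\sin x_1+u)$ with $\kappa(x)=-\sin x_1-2x_1-3x_2$ satisfies Assumptions 1–4 with $\lambda_0=1$. For any delay and any $\lambda\in(0,1)$, a single finite NeuralOP in (11) therefore gives global exponential stability at rate $\lambda$.

To see the limits of black-box designs, take $D=1$, $X=(y,x)\in\mathbb C\times\mathbb R$, $u\in\mathbb R$, and
$$f^g(X,u)=-X+24\,\Pi_{|u-x|}X+\big(\tfrac{i\pi}2y,\ g(y)\big),\qquad\kappa(X)=x.\tag{13}$$
Here $g$ ranges over the set $\mathcal G$ of $24$-Lipschitz functions $\mathbb C\to\mathbb R$ with $g(0)=0$. Write $\mathcal P^g$ for the predictor of $f^g$.

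These plants share a global Lipschitz constant. With $u=\kappa(X)+w$, the function $V=x^2+576|y|^2$ satisfies $\dot V\le-V+C|X||w|$, with $C$ independent of $g$. So the loops are ISS and globally exponentially stable, and the constants in the proof of Theorem 3 can be chosen independently of $g$.

A *controller* is any deterministic causal rule that produces a measurable, locally bounded $U$ from the measured $X$ and the initial history. It may be designed for the family (13), but it is not told $g$.

**Theorem 5.** *The family (13) has the following properties.*

*(a) For every controller and every $R>0$, some $g\in\mathcal G$ with $\mathcal P^g=\mathcal P^0$ on $\mathcal B_R$ has an unbounded closed-loop solution.*

*(b) There is $c>0$ such that, for every controller and all $\epsilon,\delta,T>0$, some $g\in\mathcal G$ with $\sup_{\mathcal Z}|\mathcal P^g-\mathcal P^0|\le\epsilon$ has a closed-loop solution with $\|z(0)\|\le\delta$ and $|X(t)|\ge c\epsilon$ at some $t\ge T$.*

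*(c) Let a controller be assigned to each pair $(\epsilon,\hat{\mathcal P})$. There are a single $g\in\mathcal G$, numbers $\epsilon_k\to0$ and black boxes with $\sup_{\mathcal Z}|\hat{\mathcal P}_k-\mathcal P^g|\le\epsilon_k$ whose closed loops have solutions with $z_k(0)\to0$ and $\sup_t\|z_k(t)\|/\|z_k(0)\|\to\infty$.*

By (a), accuracy on a bounded set does not suffice for a global result. By (b), no controller can upgrade Theorem 3 to $\|z(t)\|\le\beta(\|z(0)\|+\epsilon,t)$ with one $\beta\in\mathcal{KL}$ for the whole family. By (c), no black-box design gives Theorem 4(a), with $M$ independent of $\epsilon$, once the existence of $f_0$ is dropped.

## 5. Conclusion and Future Work

A fixed, small uniform prediction error need not cause a steady-state error. Under Assumptions 1 and 2, clipping gives semiglobal convergence. Rescaling gives semiglobal exponential stability when Assumption 3 is added, and global exponential stability when Assumption 4 is added as well.

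We assumed exact measurements, and we have neither bounded network sizes nor tested the designs numerically. We leave open whether a bounded record suffices in Theorem 3, and whether a uniform error bound can yield Lyapunov stability for smooth loops that are not exponentially stable.

## Appendix A. Technical Background

We use the following published results.

- **(F1)** Under Assumption 1, the states reachable in time at most $D$ from a compact set, with inputs valued in a compact set, form a bounded set (Lin et al., 1996, Proposition 5.1).
- **(F2)** If the origin is globally asymptotically stable for a continuous vector field $F$, there is a smooth, proper, positive definite $V$ with $\nabla V\cdot F<0$ away from the origin (Kurzweil, 1956).
- **(F3)** For $\alpha\in\mathcal K$ there is $\beta_0\in\mathcal{KL}$ such that every nonnegative absolutely continuous $v$ with $\dot v\le-\alpha(v)$ satisfies $v(t)\le\beta_0(v(0),t)$ (Lin et al., 1996, Lemma 4.4).
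- **(F4)** The probability measures on a compact metric space form a compact space in the Wasserstein distance $W_1$, which metrizes weak convergence (Villani, 2009, Chapter 6).
- **(F5)** A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934).
- **(F6)** Networks with one hidden layer and a continuous nonpolynomial activation are dense in $C(K)$ for every compact $K\subset\mathbb R^d$ (Leshno et al., 1993).

## Appendix B. Proofs of the Results in Section 3

### B.1. Proof of Lemma 1

Let $\mu_z$ be the law of $(X,U(\theta),\theta)$ for $\theta$ uniform on $[-D,0]$. For $z\in\mathcal B_R$, it is a probability measure on the compact set
$$K=\{|x|\le R\}\times\{|u|\le R\}\times[-D,0].$$
Give $K$ the metric $|x-x'|+D|u-u'|+D|\theta-\theta'|$. A coupling of $\mu_z$ and $\mu_{z'}$ is determined by its $(\theta,\theta')$-marginal, so $d_1(z,z')=W_1(\mu_z,\mu_{z'})$. Total boundedness follows from (F4).

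Let $p,p'$ solve (2) for $z,z'$, and put $q=p-p'$. Define $A=(f(p,U)-f(p',U))q^\top/|q|^2$, with $A=0$ where $q=0$. Then $|A|\le C_f$ and
$$\dot q=Aq+f(p',U)-f(p',U').$$
Let $\dot\Phi=-\Phi A$ with $\Phi(0)=I$. On $[-D,0]$, $\Phi$ is bounded by $E$ and is $C_fE$-Lipschitz. Put $\psi(\theta,u)=\Phi(\theta)f(p'(\theta),u)$. Integrating the derivative of $\Phi q$ gives, for every admissible $\zeta$,
$$q(0)=\Phi(-D)(X-X')+\int\big[\psi(\theta,U(\theta))-\psi(\theta',U'(\theta'))\big]\,d\zeta.$$

The function $\psi$ is $EC_f$-Lipschitz in $u$ on $\{|u|\le R\}$. If $|u'|\le\|z'\|$, then by (5) the function $f(p'(\cdot),u')$ is bounded by $2C_fE\|z'\|$ and is $2C_f^2E\|z'\|$-Lipschitz. Hence
$$|\psi(\theta,u)-\psi(\theta',u')|\le EC_f|u-u'|+4C_f^2E^2\|z'\|\,|\theta-\theta'|.$$
Since $L\ge\max\{E,EC_f,4C_f^2E^2\}$, taking the infimum over $\zeta$ proves (7). The last assertion follows from $d_0(z,0)=\|z\|_1$. ∎

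### B.2. Proof of Theorem 2

On $\mathcal B_R$ we have $d_{\|z'\|}\le\max\{1,R\}\,d_1$. By Lemma 1, each $\mathcal P_i(z)$ is therefore a $W_1$-Lipschitz function of $\mu_z$. By (F5), it extends continuously to the compact space of probability measures on $K$.

The functions $\mu\mapsto\exp\int\varphi\,d\mu$, with $\varphi\in C(K)$, span an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, a finite sum $\sum_kb_k\exp\int\varphi_k\,d\mu_z$ approximates $\mathcal P_i$ uniformly to any accuracy.

Using (F6), replace each $\varphi_k$ by a network. Then replace $\exp$, on a compact interval containing all the integrals, by a linear combination of functions $\sigma(w\,\cdot+b)$. Absorbing these affine maps into $\mathsf N$ and stacking the coordinates gives (4). The Lipschitz property holds because $\sigma$ and $\mathsf N$ are Lipschitz on bounded sets. ∎

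### B.3. Proof of Lemma 2

Put $C_0=2+2D+2C_fE$. Choose $0<h\le\min\{1,D\}$ with $2\sqrt nL(1+C_0)h\le\eta$. Let $J$ be the set of $t\ge0$ such that $\|z\|\le a$ on $[t,t+1]$.

We first show that
$$d_a(z(t),z(t+s))\le C_0ah,\qquad t\in J,\quad0\le s\le h.\tag{14}$$
Couple $\theta\in[-D+s,0]$ with $\theta'=\theta-s$. The two inputs agree on these pairs, so the cost is at most $aDs$. Couple the remaining $\theta$ with $\theta'=\theta-s+D$, at cost at most $(2+D)as$. By (5), $|X(t+s)-X(t)|\le2C_fEas$. Adding the three terms proves (14).

By Lemma 1, $\mathcal B_1$ splits into finitely many cells of $d_1$-diameter at most $h$. Since $d_a(az,az')=a\,d_1(z,z')$, the function $d_a$ is a metric, and $\mathcal B_a$ splits into the same number of cells of $d_a$-diameter at most $ah$. Choose $t_0$, depending only on $h$, so that every interval $[t,t+h]$ with $t\ge t_0$ contains some $\sqrt k$.

Fix a cell, and consider the times in $J\cap[t_0,\infty)$ at which $z$ lies in it. If there are any, choose one, $t_1$, within distance $1$ of their infimum. Take $\sqrt k\in[t_1,t_1+h]$ and put $z'=z(\sqrt k)$, so that $\|z'\|\le a$. At any of these times with $t\ge t_1+h+D$, the record contains $z'$. By (10), (14) and the triangle inequality,
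$$|\Delta(t)|\le2\sqrt nL\,d_a(z(t),z')\le2\sqrt nL(1+C_0)ah\le\eta a.$$
The set in the lemma is thus covered by $[0,t_0]$ and one interval of length $D+2$ per cell. Neither $t_0$ nor the number of cells depends on $a$, the black box or the solution. ∎

### B.4. Estimates common to both designs

**Invariance.** Fix $\Omega$ and take $V$ from (F2). By (F1), there is $\bar v>0$ such that $S=\{V\le\bar v\}$ contains all solutions of (2) with $z\in\mathcal B_\Omega$. Put $S^+=\{V\le\bar v+1\}$. By compactness and continuity, there are $\alpha,\omega\in\mathcal K_\infty$ with
$$\nabla V(x)\cdot f(x,\kappa(x+\Delta))\le-\alpha(V(x))+\omega(|\Delta|),\qquad x\in S^+,\ |\Delta|\le1.\tag{15}$$
Choose $\epsilon_0\in(0,1]$ with $2\omega(\epsilon_0)\le\alpha(\bar v)$. Choose $R\ge\max\{1,\Omega\}$ bounding $|x|$ and $|\kappa(x+\Delta)|$ on the set in (15). This is the radius used in Theorems 3 and 4(a).

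Let $(H_j)$ be the statement that $X\in S$ on $[0,(j+1)D]$ and $|U|\le R$ almost everywhere on $[-D,jD)$. It holds for $j=0$. We use the following step.

> **(I)** Suppose that $(H_j)$ holds and that, on $I_j$, $|\Delta|\le\epsilon_0$ and $U$ equals $\kappa(\tilde P)$ or $\Pi_R\kappa(\tilde P)$. Then $U=\kappa(\tilde P)$ on $I_j$, and $(H_{j+1})$ holds.

Indeed, $P(jD)\in S$. While $P\in S^+$, the projection is inactive and (8) holds. By (15), $V(P)$ decreases in $S^+\setminus S$. So $P$ stays in $S$ on $I_j$, which proves (I).

**Growth.** Let $z(t_0)\in\mathcal B_R$ and $\nu=\|z(t_0)\|$. Suppose that $|U(t)|\le C_1(\nu+\|z(t)\|_1)$ on $[t_0,t_0+D)$. By (5), $|X(t)|\le2E\nu$ there. Hence $\phi(t)=\nu+\|z(t)\|_1$ satisfies
$$\phi(t)\le(1+2E+D)\nu+C_1\int_{t_0}^t\phi(\tau)\,d\tau.$$
With $G=(1+C_1)(1+2E+D)e^{C_1D}$, Gronwall's inequality gives
$$\|z(t)\|\le G\nu,\qquad C_1(\nu+\|z(t)\|_1)\le G\nu,\qquad t\in[t_0,t_0+D].\tag{16}$$

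**Decay.** Suppose that $\kappa$ is locally Lipschitz and that the delay-free loop is locally exponentially stable with rate $\lambda_0$. For $0<\lambda_1<\lambda_0$, there is $M_1$ such that solutions of (8) with $P\in S$ and $|\Delta|\le1$ satisfy
$$|P(t)|\le M_1e^{-\lambda_1(t-t_0)}|P(t_0)|+M_1\int_{t_0}^te^{-\lambda_1(t-\tau)}|\Delta(\tau)|\,d\tau,\qquad t\ge t_0.\tag{17}$$

To see this, note that by (15), delay-free solutions from $S$ stay in $S$ and reach the region of exponential decay within a common time. The vector field is Lipschitz on $S$ and vanishes at the origin, so these solutions satisfy $|x(t)|\le M_0'e^{-\lambda_0t}|x(0)|$ for some $M_0'$. Choose $T>0$ with $M_0'e^{-\lambda_0T}\le e^{-\lambda_1T}$. Comparing $P$ with the delay-free solution from $P(t')$ by Gronwall's inequality gives
$$|P(t)|\le M_0'e^{-\lambda_0(t-t')}|P(t')|+C\int_{t'}^t|\Delta(\tau)|\,d\tau,\qquad0\le t-t'\le T.$$
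Iterating over intervals of length $T$ proves (17).

Under Assumption 4, the same proofs give (5), (7), (16) and (17) with global constants and no restriction on $z$, $P$ or $\Delta$.

### B.5. Proof of Theorem 3

**(i)** Take $\epsilon^*=\epsilon_0$. Under $(H_j)$, the projection in (9) ensures $z(t)\in\mathcal B_R$ for $t\le(j+1)D$. So (10) holds on $I_j$ and (I) applies. By induction, $z\in\mathcal B_R$, $P\in S$, and (8) and (10) hold at all times.

Put $W(t)=V(P(t))$. By (15), $\dot W\le-\alpha(W)/2$ whenever $W\ge\alpha^{-1}(2\omega(\epsilon))$. By (F3),
$$W(t)\le\max\{\beta_0(W(0),t),\ \alpha^{-1}(2\omega(\epsilon))\}.$$
On $[0,D]$ we have $|X|\le2E\|z(0)\|$, which also bounds $|P(0)|$. Afterwards $X(t)=P(t-D)$. Finally, $|U(t)|\le\bar\kappa(|P(t)|+\epsilon)$ for $t\ge0$, where $\bar\kappa\in\mathcal K_\infty$ satisfies $|\kappa(x)|\le\bar\kappa(|x|)$. These bounds give (3).

**(ii)** Call a set of times *short* if it is covered by a number of unit intervals that does not depend on $\epsilon$, the black box or the solution. By Lemma 2 with $a=R$, the set $\{|\Delta|>\delta\}$ is short for every $\delta>0$.

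Fix $v>0$, and let $A$ be the short set where $\omega(|\Delta|)>\alpha(v)/2$. By (15), almost everywhere,
$$\frac d{dt}(W-v)^+\le-\frac{\alpha(v)}2\mathbf 1_{\{W>v\}}+\omega(1)\mathbf 1_A.$$
Integration shows that $\{W>v\}$ has measure at most $2(\bar v+\omega(1)\operatorname{meas}A)/\alpha(v)$.

Since $P\in S$ and $|U|\le R$, the function $W$ has a uniform Lipschitz constant $C_W$. Each time at which $W>2v$ therefore begins an interval of length $v/C_W$ contained in $\{W>v\}$. The measure bound limits the number of disjoint such intervals, so $\{W>2v\}$ is short. Hence $\{|P|>\delta\}$ is short for every $\delta>0$.

Given $\delta$, choose $\delta'\in(0,\delta]$ with $\bar\kappa(2\delta')\le\delta$. If $t\ge D$ and $\|z(t)\|>\delta$, then $[t-D,t]$ meets the short set $\{|P|>\delta'\}\cup\{|\Delta|>\delta'\}$. Thus $\{\|z\|>\delta\}$ is short. Short sets are bounded, so $\|z(t)\|\to0$.

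**(iii)** By (17) and the Lipschitz continuity of $\kappa$, there is $C$ such that, for all $t\ge0$ and $T\ge D$,
$$\|z(t+T)\|\le C\Big(e^{-\lambda_1T}\|z(t)\|+\sup_{[t,t+T]}|\Delta|\Big).$$
Fix $T\ge\max\{1,D\}$ and $\eta_0>0$ with $C(e^{-\lambda_1T}+\eta_0)\le1/2$. The last bound in (10) lets us iterate (16). This gives $H\ge2$ with $\|z(\tau)\|\le H\|z(t)\|$ for $t\le\tau\le t+T+1$.

Put $r_j=\|z(jT)\|$. Call $j$ *bad* if $r_{j+1}>r_j/2$, and *good* otherwise. If $j$ is bad, then $|\Delta(t)|>\eta_0r_j$ for some $t\in[jT,(j+1)T]$. If also $r_j\in(r/2,r]$, this $t$ belongs to the set of Lemma 2 with $a=Hr$ and $\eta=\eta_0/(2H)$. A unit interval meets at most three of the intervals $[jT,(j+1)T]$. So, for every $r>0$, at most $N_1=3N_0(\eta)$ bad indices have $r_j\in(r/2,r]$.

Let $0<\delta\le R$. Summing over dyadic ranges, at most
$$b=N_1\lceil\log_2(2HR/\delta)\rceil$$
bad indices have $r_j>\delta/(2H)$. Put $w_j=\log_2\max\{1,2r_j/\delta\}$. Then:

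- A good step never increases $w_j$, and lowers it by at least $1$ if $r_j>\delta$.
- A bad step increases $w_j$ by at most $\log_2H$, and gives $w_{j+1}=0$ if $r_j\le\delta/(2H)$.

Since $w_j\ge0$, at most $w_0+(1+\log_2H)b$ indices have $r_j>\delta$. This number is $O(\log(2R/\delta))$, uniformly. Outside the corresponding intervals $[jT,(j+1)T]$, we have $\|z\|\le H\delta$. Replacing $\delta$ by $\delta/H$ completes the proof. ∎

### B.6. Proof of Theorem 4

**Step 1: the predictor is nearly homogeneous.** Let $\star=0$, or $\star=\infty$ under Assumption 4. On each bounded set, the maps $f(s\,\cdot)/s$ are $C_f$-Lipschitz for $s$ near $\star$. Their limit $f_\star$ is therefore globally $C_f$-Lipschitz, and the convergence is uniform on bounded sets. Also, $f_\star$ is positively homogeneous of degree one. Consequently,
$$\sup_{|x|+|u|\le r}|f(x,u)-f_\star(x,u)|=o(r)\qquad\text{as }r\to\star.$$
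The predictor $\mathcal Q_\star$ of $f_\star$ is positively homogeneous too. By (5) and Gronwall's inequality,
$$\chi_\star(r):=\frac1r\sup_{\mathcal B_r}|\mathcal P-\mathcal Q_\star|\le\frac{DE}r\sup_{|x|+|u|\le2Er}|f-f_\star|\longrightarrow0\qquad\text{as }r\to\star.\tag{18}$$

**Step 2: one interval.** In case (a), take $R$ from B.4, and let $C_\kappa$ be a Lipschitz constant of $\kappa$ on the ball of radius $2ER+1$. In case (b), use global constants. Let $G$ be the constant in (16) for $C_1=C_\kappa L$. In case (a), require $G\sqrt\epsilon\le R$. In case (b), set $R=GB$, with $B$ chosen in Step 3.

If $\nu_j=0$, then $z$ and $\Delta$ vanish on $I_j$. Consider an interval with $\nu_j>0$, and in case (a) suppose also that $\nu_j<\sqrt\epsilon$. Then $Gc_j\le R$.

On $I_j$, we have $|X|/s_j\le2Ec_j\le R$. The inputs on $[(j-1)D,jD)$ are bounded by $s_jc_j\le s_jR$, and the projection bounds the new ones by $s_jR$. So $z(t)/s_j\in\mathcal B_R$. Accuracy and Lemma 1 now give
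$$|\tilde P(t)|\le s_j\epsilon+L\|z(t)\|_1,\qquad s_j\epsilon\le\sqrt\epsilon\,\nu_j\le\nu_j.$$
In case (a), $s_j\le1$, so also $|\tilde P|\le2ER+1$. In both cases, therefore,
$$|U(t)|\le|\kappa(\tilde P(t))|\le C_1(\nu_j+\|z(t)\|_1).$$
By (16), $\|z(t)\|\le G\nu_j$ and $|\kappa(\tilde P)|\le G\nu_j\le s_jR$. The projection is thus inactive.

Now $z(t)/s_j\in\mathcal B_{Gc_j}$ and $z(t)\in\mathcal B_{G\nu_j}$. Since $s_j\mathcal Q_\star(z/s_j)=\mathcal Q_\star(z)$, the triangle inequality gives
$$|\Delta(t)|\le\big(\sqrt\epsilon+G\chi_\star(Gc_j)+G\chi_\star(G\nu_j)\big)\nu_j,\qquad t\in I_j.\tag{19}$$

**Step 3: the relative error is small.** Fix $\eta>0$, with $\eta\le\epsilon_0$ in case (a). We claim that, for all small $\epsilon$ and, in case (b), all large $B$,
$$U=\kappa(\tilde P)\quad\text{and}\quad|\Delta|\le\eta\nu_j\quad\text{on every }I_j.\tag{20}$$
In case (a), we prove this together with $(H_j)$ by induction. For $\nu_j>0$ there are three possibilities.

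- If $\nu_j<\sqrt\epsilon$, then $\nu_j<c_j=\sqrt\epsilon$, and we use (18) and (19) with $\star=0$.
- If $\nu_j>B$, which occurs only in case (b), then $\nu_j>c_j=B$, and we use them with $\star=\infty$.
- Otherwise $s_j=1$. The queries lie in $\mathcal B_R$, by $(H_j)$ and the projection in case (a), and by Step 2 in case (b). Hence $|\Delta|\le\epsilon\le\sqrt\epsilon\,\nu_j$.

In case (b), Step 2 shows that the projection is inactive on every interval. In case (a), these bounds give $|\Delta|\le\epsilon_0$ on $I_j$ for small $\epsilon$. So (I) shows that the projection is inactive and that $(H_{j+1})$ holds. This proves (20).

**Step 4: small gain.** We finish with a small-gain argument, as in Karafyllis (2011). Fix $\lambda_1\in(\lambda,\lambda_0)$ and put
$$Y(t)=\sup_{0\le\tau\le t}e^{\lambda\tau}\|z(\tau)\|<\infty.$$
By (20), $e^{\lambda\tau}|\Delta(\tau)|\le\eta e^{\lambda D}Y(t)$ for $0\le\tau\le t$. By (17),
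$$e^{\lambda\tau}|P(\tau)|\le2EM_1\|z(0)\|+\frac{M_1e^{\lambda D}}{\lambda_1-\lambda}\,\eta Y(t).$$
We also have $|U|\le C_\kappa(|P|+|\Delta|)$ at nonnegative times, $X(\tau)=P(\tau-D)$ for $\tau\ge D$, and $|X|\le2E\|z(0)\|$ on $[0,D]$. Hence
$$Y(t)\le C_2\big(\|z(0)\|+\eta Y(t)\big),$$
where $C_2$ does not depend on $\eta$, $\epsilon$, $B$ or the black box. Choose $\eta\le1/(2C_2)$, and then choose $\epsilon^*$ and $B$ by Step 3. This proves (12) with $M=2C_2$. ∎

### B.7. Proof of Proposition 1

Suppose that $U$ has been constructed on $[-D,jD)$. In the semiglobal cases, the inductions above give $(H_j)$. The state $X$ on $I_j$, the scale $s_j$ and the records $\mathcal D(t)$ for $t\in I_j$ are already determined. For (11) with $s_j=0$, the only continuation is $U=0$.

Otherwise, consider the measurable inputs on $I_j$ bounded by the projection radius. They form a complete space in the supremum norm. For each of them, all queries lie in $\mathcal B_R$, as shown in B.5 and B.6.

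Let $\Gamma(U)(t)$ be the right-hand side of the control law. It is piecewise continuous in $t$, because translation is continuous in $L^1$ and the record changes finitely often. By (6), each $d_a(\cdot,z')$ is $1$-Lipschitz in $\|\cdot\|_1$. Therefore
$$|\Gamma(U)(t)-\Gamma(U')(t)|\le C\int_{jD}^t|U(\tau)-U'(\tau)|\,d\tau.$$
So $\Gamma$ maps the space into itself and some power of it is a contraction. Its unique fixed point extends the solution over $I_j$, and induction completes the proof. ∎

## Appendix C. Proof of Theorem 5

The inequality $|\Pi_rX-\Pi_{r'}X'|\le|X-X'|+|r-r'|$ shows that each $f^g$ is $75$-Lipschitz in $X$. Also $f^g(0,u)=0$. Hence
$$|X(t)|\le e^{75t}|X(0)|,\qquad\sup_{\mathcal Z}|\mathcal P^g-\mathcal P^{g'}|\le e^{75}\sup|g-g'|.\tag{21}$$
For any controller, closed-loop solutions are unique by the method of steps.

**Step 1: an escaping path.** Fix a controller and $\delta>0$. Start from $X(0)=(\delta,0)$ with zero input history. We construct a path
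$$X(t)=\rho(t)\big(e^{i\pi t/2},\,\xi(t)\big),\qquad\xi(t)=\sigma_j\sin^2(\pi t)\ \text{ on }[j,j+1],\qquad\sigma_j\in\{-1,1\},$$
and feed it to the controller.

Once the path is known on $[0,j]$, the input $u(t)=U(t-1)$ is fixed on $[j,j+1]$. Choose $\sigma_j$ so that the integral of $\sin^2(\pi t)$ over $\{t\in[j,j+1]:\sigma_ju(t)\le0\}$ is at least $1/4$. This is possible because the integral over the whole interval is $1/2$. Then continue $\rho$, which starts at $\rho(0)=\delta$, by
$$\dot\rho=-\rho+24\min\Big\{\rho,\ \frac{|u-\rho\xi|}{\sqrt{1+\xi^2}}\Big\}.$$

We have $\dot\rho\ge-\rho$, so $\rho$ stays positive. Where $\sigma_ju\le0$, we have $\dot\rho/\rho\ge-1+24\sin^2(\pi t)/\sqrt2$. Thus
$$\log\frac{\rho(j+1)}{\rho(j)}\ge-1+\frac6{\sqrt2}\ge3.$$
An interval of length at least $2$ consists of at least one full interval $[j,j+1]$ and two end pieces of length at most $1$. It follows that
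$$\rho(t)\ge\delta/3,\qquad\rho(t)\to\infty,\qquad\rho(t')\ge2\rho(t)\ \text{ if }t'\ge t+2.\tag{22}$$

**Step 2: the path solves one of the plants.** By substitution, $X$ solves (1) with $f=f^g$ provided that
$$g(y(t))=\Lambda(t):=\rho(t)\dot\xi(t).$$
The function $\dot\xi$ is bounded by $\pi$ and is $2\pi^2$-Lipschitz. We check that the prescribed values are $24$-Lipschitz in $y$. Let $\rho_-\le\rho_+$ be the values of $\rho$ at two times $t,t'$.

If $|t-t'|\ge2$, then (22) gives $|y(t)-y(t')|\ge\rho_+/2$, while $|\Lambda(t)-\Lambda(t')|\le2\pi\rho_+$. The ratio is at most $4\pi$.

If $|t-t'|\le2$, then
$$|y(t)-y(t')|^2=(\rho_+-\rho_-)^2+4\rho_+\rho_-\sin^2\frac{\pi(t-t')}4.$$
So $|y(t)-y(t')|$ is at least $\rho_+-\rho_-$ and at least $\rho_-|t-t'|$. Therefore
$$|\Lambda(t)-\Lambda(t')|\le\pi(\rho_+-\rho_-)+2\pi^2\rho_-|t-t'|\le24\,|y(t)-y(t')|.$$

We may also prescribe $g=0$ on the disc $|y|\le\delta/6$. Indeed, its distance from $y(t)$ is at least $\rho(t)/2$, and $|\Lambda(t)|\le\pi\rho(t)$. By (F5), these values extend to some $g\in\mathcal G$. For this plant, $X$ is the closed-loop solution.

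**Step 3: part (a).** Take $\delta=6e^{75}R$. By (21), predictions from $\mathcal B_R$ stay in the region where $g=0$. So $\mathcal P^g=\mathcal P^0$ on $\mathcal B_R$, while the solution is unbounded by (22).

**Step 4: part (b).** For $r>2\delta$, truncate $g(y)$ to the interval with endpoints $\pm24(r-|y|)^+$. The truncated function belongs to $\mathcal G$ and is bounded by $12r$. It equals $g$ on $|y|\le r/2$ and vanishes outside $\delta/6<|y|<r$. The solution is therefore unchanged until $|y|$ reaches $r/2$. By (21), this takes time at least $\frac1{75}\log\frac r{2\delta}$.

Set $r=e^{-75}\epsilon/12$, and run the construction with $\delta$ as small as needed. By (21), this proves (b) with $c=e^{-75}/24$.

**Step 5: part (c).** Set $r_1=1$. Given $r_k$ and $g_1,\dots,g_{k-1}$, put
$$\epsilon_k=12e^{75}r_k,\qquad\hat{\mathcal P}_k=\mathcal P^{g_1+\dots+g_{k-1}},\qquad\delta_k=\frac{r_k}{4k},\qquad r_{k+1}=\frac{\delta_k}6.$$
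Let $g_k$ be the truncated function of Step 4, built with $r_k$ and $\delta_k$ against the controller assigned to $(\epsilon_k,\hat{\mathcal P}_k)$.

The functions $g_k$ vanish outside the disjoint annuli $r_{k+1}<|y|<r_k$. A segment joining two of these annuli contains a point where both corresponding functions vanish. Hence $g=\sum_kg_k$ and its partial sums belong to $\mathcal G$.

Since $|g-\sum_{i<k}g_i|\le12r_k$, estimate (21) gives $\sup_{\mathcal Z}|\hat{\mathcal P}_k-\mathcal P^g|\le\epsilon_k$. Until the $k$th path reaches $|y|=r_k/2$, it stays in $\delta_k/3\le|y|\le r_k/2$, where $g=g_k$. Up to that time it is therefore the closed-loop solution for $f^g$. It starts at norm $\delta_k\to0$ and reaches norm at least $r_k/2=2k\delta_k$. ∎
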